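# Reducing Ordinal Nondominated Sets by Comparisons: Optimal Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted ordinal ordering cones use bounds on the exchange rates between ordered categories to discard nondominated solutions. We determine how much can be discarded with a given amount of preference information. The number $K$ of categories is fixed, and outcome vectors are nonnegative and integral with entries at most $n$. A decision maker with a uniformly random numerical representation answers $q$ adaptive questions, each comparing two bundles of categories. For the best strategy and the worst instance, we find the typical number of remaining nondominated points up to a factor polylogarithmic in $n$.

The logarithm of the resulting bound is piecewise linear in $q$. At $q=\frac{j(j-1)}{j+1}\log_2 n$ the bound equals $n^{K-j}$, for $j=1,\dots,K$. Weighted ordinal cones attain these breakpoints, and no other comparisons, including weights between all pairs of categories, save more than $O(\log\log n)$ questions there. The lower bound rests on a Diophantine inequality for typical cells of an arbitrary binary space partition of the weight space.

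**Keywords:** multiple objective programming, ordinal objective functions, polyhedral ordering cones, preference elicitation, geometry of numbers

## 1 Introduction

A cyclist can usually rank types of streets by their safety without putting numbers on them. Ordinal optimization respects this by keeping a route unless another one is at least as good for every numerical representation of the ranking [9, 13]. The price is a long list of alternatives.

Klamroth, Stiglmayr and Sudhoff Santos [10] shorten the list by bounding the exchange rates between consecutive categories, which gives the *weighted ordinal ordering cone*. In one of their instances, tightening the bounds reduces 620 routes to 23 and then to 4. In another, the same bounds reduce 932 routes to 345 and then to 150. They suggest weights between all pairs of categories as an extension. Two questions arise. What reduction can be guaranteed for every instance? Would a different kind of preference information achieve more?

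We answer both for a fixed number $K$ of categories, integer outcomes in $[0,n]^K$, and a decision maker whose valuation is drawn at random. Information is measured by the number of comparisons she makes. Initially there can be of the order of $n^{K-1}$ nondominated points. Up to polylogarithmic factors, an optimal strategy divides this worst-case number by $2^{3/2}$ per question until $n^{K-2}$ points remain. The factor then drops to $2^{6/5}$ until $n^{K-3}$ remain, then to $2^{10/9}$, and so on.

Each power $n^{K-j}$ is reached by estimating the exchange rates among only $j$ consecutive categories. The matching lower bound applies to all adaptive strategies, even if they know the instance and compare arbitrary real bundles.

Shrinking a set of alternatives through comparisons is the basis of classical interactive methods [11, 15]. In theoretical computer science, comparisons have been used to determine all signs of a family of linear forms [8]. Our subject is the size of the nondominated set while the information is still incomplete. Smoothed analysis bounds this size for a random instance and the Pareto cone [3], and the measure of antichains in a fixed cone order is studied in [5]. Here the instance is arbitrary and the cone is acquired adaptively.

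The closest earlier results concern *extreme supported* points. Jarník [7] and Andrews [1] showed that a lattice polytope in $[0,n]^K$ has $O(n^{K(K-1)/(K+1)})$ vertices. This is attained by the integer hull of a ball [2]. The logarithm of this bound is our last breakpoint. Before that point, unsupported points govern the count, and we know of no earlier sharp bounds for them. Our upper bound borrows Minty's parametrization of monotone relations [12]. Our lower bound follows successive minima along a family of norms, as in parametric geometry of numbers [14]. It also uses the uniqueness of exceptionally dense sublattices, an idea familiar from [6].

Section 2 introduces the model and states the main theorem. Section 3 collects facts about lattices and convex sets. Upper and lower bounds are proved in Sections 4 and 5, and Section 6 concludes.

## 2 Comparisons and Ordinal Dominance

Each element of a combinatorial problem has a positive integer length and belongs to one of the categories $\eta_1,\dots,\eta_K$, listed from best to worst. The outcome vector of a solution records its total length in each category. We only use the nonempty outcome set $Y\subseteq\{0,\dots,n\}^K$.

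The decision maker minimizes $\nu^\top y$, where $\nu$ is hidden and uniformly distributed on the set of normalized numerical representations
$$\Delta=\{\nu\in\mathbb R^K: 0\le\nu_1\le\dots\le\nu_K\le1\}.$$

**Definition 1.** Let $P\subseteq\Delta$ be convex with nonempty interior. A point $y'$ *dominates* $y$ with respect to $P$ if $y'\ne y$ and $\nu'^\top(y-y')\ge0$ for all $\nu'\in P$. The set of nondominated points of $Y$ is denoted by $N(Y,P)$.

For $P=\Delta$ this is standard ordinal dominance.

**Definition 2.** A *comparison* asks whether $\nu^\top z\ge0$ for a vector $z\in\mathbb R^K\setminus\{0\}$. A *strategy* chooses $q$ comparisons, each depending on the earlier answers. The *cell* $P_t$ is the closure of the set of representations consistent with the first $t$ answers.

A comparison thus asks which of the bundles $z^+$ and $z^-$ is preferred. Almost surely all cells $\Delta=P_0\supseteq\dots\supseteq P_q$ have interior points, and we disregard the others. A strategy that stops early is padded with redundant questions.

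**Example 3.** A *marginal comparison* has $z=e_i-\tau e_{i+1}$ with $0<\tau<1$. Bisecting $[0,1]$ with $b$ such questions gives
$$\gamma_i\le \nu_i/\nu_{i+1}\le 1/\omega_i,\qquad 1/\omega_i-\gamma_i=2^{-b}.$$
Dominance is then the $(\omega,\gamma)$-ordinal dominance of [10]. Ratios that are not queried keep $\omega_i=1$ and $\gamma_i=0$.

A small cell need not give a small nondominated set. If it contains $(1,2,\dots,K)/K$ in its interior, all $\Theta(n^{K-1})$ nonnegative integer solutions of $\sum_i iy_i=n$ are mutually nondominated. We therefore ask for bounds that hold for most decision makers.

Throughout, $K\ge2$ and $p\in(0,1)$ are fixed. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $K$ and $p$, and may change from line to line. As $p$ is arbitrary, it suffices to prove failure probabilities that are absolute multiples of $p$. Logarithms are binary, and $|z|$ is the Euclidean norm.

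Put $q_j=\frac{j(j-1)}{j+1}\log n$ and
$$\Psi(n,q)=\max\Big\{1,\ \max_{1\le j\le K-1} n^{K-1-\frac{j-1}{j+3}}\;2^{-q\left(1+\frac{2}{j(j+3)}\right)}\Big\}.$$
The $j$-th term equals $n^{K-j}$ at $q_j$ and $n^{K-j-1}$ at $q_{j+1}$, and the rates decrease with $j$. Hence $\log\Psi$ interpolates the points $(q_j,(K-j)\log n)$ linearly and vanishes for $q\ge q_K$.

**Theorem 4.** *For fixed $K\ge2$ and $p\in(0,1)$ there is a constant $C$ such that the following holds for all $n\ge4$ and $q\ge0$, with $\nu$ uniform on $\Delta$.*

*(a) There is a strategy with $q$ comparisons, independent of the instance, such that for every $Y\subseteq\{0,\dots,n\}^K$,*
$$\Pr\big[\,|N(Y,P_q)|\le C\,\Psi(n,q)\big]\ge1-p.$$

*(b) There is a shortest path instance with outcome set $Y_n\subseteq\{0,\dots,n\}^K$, independent of $q$, such that for every strategy with $q$ comparisons,*
$$\Pr\big[\,|N(Y_n,P_q)|\ge \Psi(n,q)/(\log n)^{C}\big]\ge1-p.$$

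Both statements bound the volume of an exceptional set. They therefore extend to any distribution of $\nu$ with bounded density, with $C$ depending on that bound.

We use two simple facts repeatedly. For $2\le r\le K$, the vector $(\nu_1,\dots,\nu_{r-1})/\nu_r$ is uniform on a simplex in $[0,1]^{r-1}$, with density $(r-1)!$. Moreover, there are at most $2^q$ final cells, so every event $\mathcal G$ satisfies
$$\Pr\big[\nu\in\mathcal G\text{ and the final cell }P\text{ has }\Pr(\mathcal G\cap P)<p2^{-q}\big]\le p.\tag{1}$$

## 3 Lattices and Convex Sets

In this section $1\le d\le K-1$. We write vectors of $\mathbb R^{d+1}$ as $(\xi,\zeta)$ with $\xi\in\mathbb R^d$.

### 3.1 Successive Minima and Volumes

The $i$-th *successive minimum* $\lambda_i$ of a lattice, with respect to a norm, is the least $\lambda$ for which the lattice has $i$ linearly independent vectors of norm at most $\lambda$.

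**Theorem 5** (Minkowski; see [4, Chapters V and VIII]). *Let $\Gamma$ be a lattice of rank $r$, and let $\mathcal B$ be the unit ball of a norm on its span. Then*
$$2^r/r!\le\lambda_1\cdots\lambda_r\operatorname{vol}(\mathcal B)/\det\Gamma\le2^r.$$
*Moreover, $\Gamma$ has a basis of vectors of norm at most $r\lambda_r$.*

For $s\in[-1,1]^d$ and $R\ge1$, define
$$\|(\xi,\zeta)\|_{s,R}=\max\big\{\|\xi\|_\infty/R,\ R^d|s^\top\xi+\zeta|\big\}.$$
Given $0<\theta\le\frac12$, call $s$ *$\theta$-generic at scale $R$* if every nonzero integer vector has norm greater than $\theta$.

**Lemma 6.** *The points of $[-1,1]^d$ that are not $\theta$-generic at scale $R$ have volume at most $2\cdot6^d\theta^{d+1}$. For every other $s$, the lattice $\mathbb Z^{d+1}$ has a basis of vectors of norm at most $(d+1)\theta^{-d}$.*

*Proof.* A nonzero integer vector of norm at most $\theta$ has $\xi\ne0$. There are at most $(3\theta R)^d$ choices for $\xi$. For each of them, $s^\top\xi$ is within $\theta R^{-d}$ of an integer on a set of volume $2^{d+1}\theta R^{-d}$. This proves the first claim.

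The unit ball has volume $2^{d+1}$, so the product of the successive minima is at most $1$. For generic $s$ this gives $\lambda_{d+1}\le\theta^{-d}$, and Theorem 5 provides the basis. ∎

For a convex body $P\subset\mathbb R^K$, define the norm $\|z\|_P=\max_{\nu'\in P}|\nu'^\top z|$.

**Lemma 7.** *Let $0<\varepsilon\le1$.*

*(a) If $0\in P$ and $z\ne0$, the set $\{\nu'\in P:|\nu'^\top z|\le\varepsilon\|z\|_P\}$ has relative volume at most $2K\varepsilon$.*

*(b) Every convex body $D\subset\mathbb R^d$ has a subset of relative volume $(1-\varepsilon)^d$ on which $f\ge\varepsilon\max_Df/(d+1)$ for all affine functions $f$ that are nonnegative on $D$.*

*Proof.* (a) The function $\nu'^\top z$ ranges over an interval of length at least $\|z\|_P$. Since $P$ contains a double cone over each section orthogonal to $z$, the density of this function is at most $K/\|z\|_P$.

(b) The centroid $g$ satisfies the classical inclusion $g-D\subseteq d(D-g)$. Hence $f(g)\ge\max_Df/(d+1)$. Take the subset $(1-\varepsilon)D+\varepsilon g$. ∎

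### 3.2 Stable Points

Let $Z\subset\mathbb Z^{d+1}$ be finite and $0<\delta\le1$. Call $y=(\xi,\zeta)\in Z$ *$\delta$-stable at $s$* if
$$(s,1)^\top(y-y')\le K^2\delta\,|\xi-\xi'|\qquad\text{for all }y'=(\xi',\zeta')\in Z.\tag{2}$$

Suppose that all admissible weight vectors are positive multiples of vectors $(s',1)$ with $\|s'-s\|_\infty\le K\delta$. Then every nondominated point $y$ is $\delta$-stable at $s$. Indeed, for each $y'\ne y$ some such $s'$ satisfies $(s',1)^\top(y-y')<0$.

**Lemma 8.** *Let $Z$ have $\ell_\infty$-diameter at most $n$.*

*(a) Partition $\mathbb R^d$ into a grid of cubes of side $\varrho$. Let $\beta(s)$ count the cubes that contain the $\xi$-part of a point that is $\delta$-stable at $s$. Then*
$$\int_{[-1,1]^d}\beta(s)\,ds\le C(1+n\delta/\varrho)^d.$$

*(b) Fix $\theta$. The integral of the number of $\delta$-stable points, over all $s$ that are $\theta$-generic at scale $\delta^{-1/(d+1)}$, is at most $C_\theta\big(1+n\delta^{1+1/(d+1)}\big)^d$.*

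*Proof.* (a) Let $S_v$ be the set of $s$ for which the cube with lower corner $v$ is counted. The nonempty translates $S_v-(\delta/\varrho)v$ all lie in one cube of side $3+n\delta/\varrho$. It suffices to show that they overlap only $O(1)$ times.

Suppose that $s\in S_v$, $s'\in S_{v'}$ and $s-s'=(\delta/\varrho)(v-v')$. Take corresponding stable points and put $w=\xi-\xi'$. Adding their inequalities (2) gives $(s-s')^\top w\le2K^2\delta|w|$, that is,
$$(v-v')^\top w\le2K^2\varrho|w|.$$
Since $|w-(v-v')|\le\sqrt d\,\varrho$, we obtain $|w|\le(2K^2+\sqrt d)\varrho$. Thus $|v-v'|=O(\varrho)$, as required.

(b) Let $R=\delta^{-1/(d+1)}$, so that $R^{-d}=\delta R$, and take $\varrho=\theta R/K^3$. By (2), two stable points in the same cube satisfy $\|y-y'\|_{s,R}\le\theta$. For generic $s$ they coincide, and (a) gives the claim. ∎

## 4 Upper Bounds

### 4.1 Weighted Ordinal Ordering Cones

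**Theorem 9.** *Let $2\le r\le K$ and $\delta=2^{-b}$. Determine each of the ratios $\nu_1/\nu_2,\dots,\nu_{r-1}/\nu_r$ by $b$ bisections, and let $P$ be the resulting cell. For every $Y\subseteq\{0,\dots,n\}^K$, with probability at least $1-p$,*
$$|N(Y,P)|\le C\,n^{K-r}\big(1+n\delta^{1+1/r}\big)^{r-1}.$$

*Proof.* Split $Y$ into at most $(n+1)^{K-r}$ *fibers* by fixing the last $K-r$ coordinates. Let $s=(\nu_1,\dots,\nu_{r-1})/\nu_r$. Each coordinate of $s$ is a product of queried ratios, so it is known to within $K\delta$. A nondominated point is therefore $\delta$-stable at $s$ within its fiber.

By Lemma 6, for a suitable constant $\theta$, the vector $s$ is $\theta$-generic at scale $\delta^{-1/r}$ with probability at least $1-p$. This event is the same for all fibers. Sum Lemma 8(b) over the fibers and apply Markov's inequality. ∎

With $r=j$ and $\delta\approx n^{-j/(j+1)}$, at most $q_j$ marginal comparisons leave $O(n^{K-j})$ points.

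### 4.2 Between the Breakpoints

After some marginal comparisons, the remaining problem resembles the original one, with a smaller $n$ and with bundles in place of categories. We use this to interpolate.

*Proof of Theorem 4(a).* We may use $O(1)$ extra questions. Replacing $q$ by $q-O(1)$ changes $\Psi$ by a constant factor, and for bounded $q$ the trivial estimate $|N|\le(n+1)^{K-1}$ suffices.

Theorem 9 covers $q\le q_2$ and $q\ge q_K$. So let $q=(1-\alpha)q_j+\alpha q_{j+1}$, where $2\le j\le K-1$ and $0\le\alpha\le1$. Put $r=j+1$. Choose $\delta,\delta'\le1$ as the smallest powers of two with
$$\delta\ge n^{-\alpha r/(r+1)},\qquad\delta'\ge n^{-(1-\alpha)j/(j+1)},$$
and put $n'=n\delta^{1+1/r}$. Then $1\le n'=O(n^{1-\alpha})$ and $n'(\delta')^{1+1/j}=O(1)$. We show that $O(n^{K-r}n')=O(\Psi)$ points remain.

*First stage.* Bisect the first $j$ ratios to precision $\delta$. This takes at most $\alpha q_{j+1}$ questions. Given the answers, $s=(\nu_1,\dots,\nu_j)/\nu_r$ is uniform on a set $D$ of diameter $O(\delta)$.

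By (1) and Lemma 6, with probability at least $1-2p$ we have $\operatorname{vol}D\ge c\delta^j$, and $D$ contains a point $s_0$ that is $\theta$-generic at scale $R=\delta^{-1/r}$. Assume this. Choose a basis $b_1,\dots,b_r$ of $\mathbb Z^r$ with $\|b_i\|_{s_0,R}=O(1)$. These choices depend only on $D$.

The unit ball of $\|\cdot\|_{s_0,R}$ is a volume-preserving linear image of $[-1,1]^r$. By Cramer's rule, every vector $z$ therefore has coordinates $O(\|z\|_{s_0,R})$ in this basis.

Consider the points of one fiber that are still nondominated. They are $\delta$-stable at every point of $D$. Group them by the grid of side $n\delta$. By Lemma 8(a), the expected number of groups is $O(1)$.

By (2), two points of a group satisfy $\|y-y'\|_{s_0,R}=O(n\delta/R)=O(n')$. Fixing the coordinate of $b_r$ thus splits the group into $O(n')$ *slices*. In the coordinates $b_1,\dots,b_j$, each slice is a subset of $\mathbb Z^j$ of diameter $O(n')$.

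*Second stage.* The weights of the new coordinates are proportional to
$$\mu_i=\tau R^j\,(s,1)^\top b_i,\qquad i=1,\dots,r.$$
Here $\tau$ is an independent uniform variable on $[1,2]$, used only in the analysis. We have $|\mu|=O(1)$. Given $D$, the vector $\tau(s,1)$ has density $O(\delta^{-j})$, and the map to $\mu$ multiplies volumes by $R^{jr}=\delta^{-j}$. Hence $\mu$ has bounded density.

With $O(1)$ comparisons, find the largest of $|\mu_1|,\dots,|\mu_j|$ and its sign. After reordering the basis and possibly changing a sign, it is $\mu_j>0$. Put $\sigma=(\mu_1,\dots,\mu_{j-1})/\mu_j\in[-1,1]^{j-1}$. Restricted to each possible outcome of this step, the law of $\sigma$ has bounded density, because $\mu$ has bounded density and support.

Bisect every coordinate of $\sigma$ to precision $\delta'$. These are linear comparisons in $\nu$, and there are at most $(1-\alpha)q_j+O(1)$ of them.

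A point that is nondominated at the end is $\delta'$-stable at $\sigma$ within its slice. For a small constant $\theta'$, the vector $\sigma$ is $\theta'$-generic at scale $(\delta')^{-1/j}$ with probability at least $1-p$. On this event, which is common to all slices, Lemma 8(b) bounds the expected contribution of each slice by $O(1)$. Summing over slices, groups and fibers gives $O(n^{K-r}n')$. Markov's inequality completes the proof. ∎

## 5 Lower Bounds

Dominance between nearly optimal points requires an integer difference vector $z$ with small $\|z\|_{P_q}$. We first show that no strategy can create such vectors too quickly.

### 5.1 Short Vectors in a Typical Cell

**Theorem 10.** *For every strategy with $q$ comparisons, with probability at least $1-p$,*
$$\|z\|_{P_q}^{2j}\,|z|^{j(j-1)}\ \ge\ 2^{-q}(q+2)^{-C}$$
*holds simultaneously for all $z\in\mathbb Z^K\setminus\{0\}$ and all $1\le j\le K-1$.*

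The proof runs the strategy backwards. If a sublattice is much denser than all its competitors, then it is already determined by the earlier answers, so $\nu$ is unlikely to be almost orthogonal to it. For a sublattice that maximizes a suitable potential, this argument can be repeated back to time zero, where no such sublattice exists.

*Proof.* **Step 1: Typical cells.** By (1), except with probability $p$,

(i) $\operatorname{vol}P_q\ge p2^{-q}\operatorname{vol}\Delta$.

Lemma 7(a) then gives $\|z\|_{P_q}\ge2^{-U}|z|$ for a fixed integer $U=q+O(1)$. For integers $0\le t\le q$ and $0\le u\le U$, define
$$\|z\|_{(t,u)}=\max\{\|z\|_{P_t},\,2^{-u}|z|\}.$$
Write the successive minima of $\mathbb Z^K$ as $2^{-m_i(t,u)}$, and put $A_r=m_1+\dots+m_r$. Choose independent vectors attaining the minima greedily, with a fixed rule for ties. Let $L_r(t,u)$ be the span of the first $r$ of them.

The unit vectors have norm at most $1$, so $m_1\ge\dots\ge m_K\ge0$. At $t=0$ all $m_i$ vanish, since $\|z\|_\Delta\ge1$ for nonzero integer $z$. Each $m_i$ is nondecreasing in $t$ and in $u$, and is $1$-Lipschitz in $u$.

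For a subspace $L$, let $\ell_t(L)=\max\{\|w\|_{P_t}:w\in L,\ |w|=1\}$. Take $\varepsilon=c/(q+2)^2$ and $\Lambda=\log(2K/\varepsilon)=O(\log(q+2))$. Except with a further probability $p$, we have:

(ii) $\|z\|_{P_{t-1}}\le2^\Lambda\|z\|_{P_t}$ for all $t$ and $z$;

(iii) if $L=L_r(t',u)$ and $t\ge t'$, then $\ell_{t'}(L)\le2^\Lambda\ell_t(L)$.

Indeed, an answer leaves less than an $\varepsilon$-fraction of the volume with probability at most $\varepsilon$. If this never happens, Lemma 7(a) gives (ii).

For (iii), the subspace $L$ is determined by the first $t'$ answers, and so is a unit vector $w\in L$ attaining $\ell_{t'}(L)$. Given these answers, $\nu$ is uniform on $P_{t'}$. By Lemma 7(a), except with probability $2K\varepsilon$, we have $\ell_t(L)\ge|\nu^\top w|\ge\varepsilon\ell_{t'}(L)$ for all $t\ge t'$. There are only $O((q+2)^2)$ triples $(t',u,r)$.

From now on we assume (i)–(iii), and the argument is deterministic.

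**Step 2: The first two minima are close.** We claim that, at every $(t,u)$,
$$m_1-m_2\le2\Lambda.\tag{3}$$
Otherwise, let $z$ be a shortest vector at $(t,u)$. We show by downward induction on $t'\le t$ that $\|z\|_{(t',u)}\le2^\Lambda\|z\|_{(t,u)}$.

If this holds at $t'$, then (ii) gives $\|z\|_{(t'-1,u)}<2^{-m_2(t,u)}$. Norms only increase when time decreases, so $L_1(t'-1,u)=\mathbb Rz$. Now (iii) gives the claim at $t'-1$. At $t'=0$ we obtain $\|z\|_\Delta<1$, a contradiction.

**Step 3: A potential.** For $2\le r\le K$, define
$$G_r(t,u)=\frac{A_r}{r-1}-\sum_{i=r+1}^K\frac{m_i}{(i-1)(i-2)}-u.$$
Our aim is to prove
$$G_2(t,u)\le O(\Lambda)\qquad\text{for all }t,u.\tag{4}$$

With $E_r=A_r-rm_{r+1}$, direct calculation gives
$$G_r-G_{r+1}=\frac{E_r}{r(r-1)},\qquad E_r-E_{r-1}=r(m_r-m_{r+1}).$$

Let $B$ be a large constant multiple of $\Lambda$, chosen after the implied constants of this step and the next. Consider $G_r(t,u)+Br$ as a function of $(t,u,r)$. Suppose that a triple with $r<K$ is within $O(\Lambda)$ of the maximum.

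Comparison with $r+1$ gives $E_r\ge r(r-1)B-O(\Lambda)$. Comparison with $r-1$, or (3) if $r=2$, gives $E_{r-1}\le(r-1)(r-2)B+O(\Lambda)$. Hence every such triple has a gap:
$$m_r-m_{r+1}\ge B-O(\Lambda).\tag{5}$$

**Step 4: The maximum is attained only at $r=K$.** Suppose that $(t,u,r)$ is a maximizer with $r<K$. Put $L=L_r(t,u)$ and $h=\log\det(L\cap\mathbb Z^K)$. Let $A^L$ denote the sum of the negative logarithms of the successive minima of $L\cap\mathbb Z^K$. Then $A^L\le A_r$ everywhere, with equality at $(t,u)$. An integer vector outside $L_r$ has norm at least $2^{-m_{r+1}}$. Consequently,
$$A^L\le A_r-(m_r-m_{r+1})\qquad\text{wherever }L\ne L_r.\tag{6}$$

Since $2^{-U}\le\ell_t(L)\le\sqrt K$, there is an integer $u^*\in[0,U]$ with $u^*=-\log\ell_t(L)+O(1)$. Within $L$, the unit ball of $\|\cdot\|_{(t,u)}$ lies in a Euclidean ball of radius $2^u$ and in a slab of half-width $1/\ell_t(L)$. Theorem 5 yields
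$$A_r(t,u)\le(r-1)u+\min\{u,u^*\}-h+O(1).\tag{7}$$

Now suppose that some $t'\le t$ satisfies
$$\ell_{t'}(L)\le2^{2\Lambda}\ell_t(L),\tag{8}$$
as $t'=t$ does. Within $L$, the unit ball at $(t',u^*)$ then contains a Euclidean ball of radius $2^{u^*-O(\Lambda)}$. Thus
$$A^L(t',u^*)\ge ru^*-h-O(\Lambda).$$
Together with (7), this gives
$$\frac{A^L(t',u^*)}{r-1}-u^*\ \ge\ \frac{A_r(t,u)}{r-1}-u+\frac{(u^*-u)_+}{r-1}-O(\Lambda).$$

On the other hand, $m_i(t',u^*)\le m_i(t,u)+(u^*-u)_+$, and $\sum_{i>r}\frac1{(i-1)(i-2)}\le\frac1{r-1}$. Let $\widetilde G$ be $G_r(t',u^*)$ with $A^L$ in place of $A_r$. These estimates and maximality show that
$$G_r(t,u)-O(\Lambda)\ \le\ \widetilde G\ \le\ G_r(t',u^*)\ \le\ G_r(t,u).$$

This has two consequences at $(t',u^*)$. The triple $(t',u^*,r)$ is within $O(\Lambda)$ of the maximum, so (5) holds there. Also $A^L\ge A_r-O(\Lambda)$ there. For large $B$, inequality (6) forces $L=L_r(t',u^*)$.

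Property (iii) now improves (8) to $\ell_{t'}(L)\le2^\Lambda\ell_t(L)$. By (ii), inequality (8) holds at $t'-1$, with the same constant. Continuing to $t'=0$, we find that (5) holds at $(0,u^*)$. This is impossible, because all $m_i$ vanish there.

The maximizer therefore has $r=K$. Every cell contains a point with last coordinate $1$, so the ball-and-slab estimate gives $A_K\le(K-1)u+O(1)$. Thus $G_K\le O(1)$, and (4) follows.

**Step 5: Conclusion.** Choose $K$ points of $P_q$ whose determinant has maximal absolute value $V$. Cramer's rule gives $\operatorname{vol}P_q\le2^KV$, and the unit ball of $\|\cdot\|_{P_q}$ has volume at most $2^K/V$. By (i) and Theorem 5,
$$A_K(q,u)\le q+O(1).\tag{9}$$

Given $z$, choose an integer $u\in[0,U]$ with $u=\log(|z|/\|z\|_{P_q})+O(1)$. Then $m_1(q,u)\ge-\log\|z\|_{P_q}-O(1)$. Put $J=j(j-1)$. Adding $J$ times (4) to (9) and using (3), we get
$$q+Ju\ \ge\ (2+2J)m_1+\sum_{i=3}^K\Big(1-\frac J{(i-1)(i-2)}\Big)m_i-O(\Lambda).$$

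The coefficients with $3\le i\le j+1$ are nonpositive and sum to $(j-1)-(j-1)^2$. The others are positive. Since $0\le m_i\le m_1$, it follows that
$$q+Ju\ge j(j+1)m_1-O(\Lambda).$$
Substituting for $u$ and $m_1$ gives $q+J\log|z|\ge-2j\log\|z\|_{P_q}-O(\Lambda)$, which is the assertion. ∎

### 5.2 A Hard Instance

Let $d=K-1$ and $M=n/(4K)$, and define
$$Y_n=\Big\{(\xi,\zeta)\in\{0,\dots,n\}^K:\ \zeta\ge\frac{|\xi-2M\mathbf 1|^2}{2M}\Big\}.$$
This is the outcome set of a shortest path instance with $O(n^K)$ edges. Each $y\in Y_n$ gets its own route, with an edge of length $y_i$ in category $\eta_i$ whenever $y_i>0$.

**Lemma 11.** *There are constants $C_0$ and $c$ with the following property. Let $n\ge C_0$ and $C_0n^{-(K-1)/(K+1)}\le a\le1$. Suppose that, for a given strategy, with probability at least $1-p$ no nonzero integer vector satisfies*
$$\|z\|_{P_q}\le C_0a\quad\text{and}\quad|z|\le C_0\sqrt{na}.\tag{10}$$
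*Then $|N(Y_n,P_q)|\ge c\,n^{K-1}a\,2^{-q}$ with probability at least $1-4p$.*

*Proof.* Put $R=M^{1/(K+1)}$ and $a_0=R^{-d}=R^2/M$. Given the final cell, $s=(\nu_1,\dots,\nu_d)/\nu_K$ is uniform on $D=\{s':(s',1)\in P_q\}$. Let $\mathcal G$ be the event that

- (10) has no nonzero integer solution,
- $s$ is $\theta$-generic at scale $R$, and
- $s$ lies in the subset of $D$ given by Lemma 7(b).

For suitable constants $\theta$ and $\varepsilon$, we have $\Pr(\mathcal G)\ge1-3p$. By (1), with probability at least $1-4p$, the set $S$ of points of $D$ satisfying $\mathcal G$ has volume at least $c2^{-q}$. Fix such a cell.

For $s\in S$, put $\xi_s=2M\mathbf 1-Ms$ and $y_s=(\xi_s,M|s|^2/2)$. Define the *excess* of $y=(\xi,\zeta)$ by
$$f_s(y)=(s,1)^\top(y-y_s)=\Big(\zeta-\frac{|\xi-2M\mathbf 1|^2}{2M}\Big)+\frac{|\xi-\xi_s|^2}{2M}.\tag{11}$$

By Lemma 6, every real vector is within some constant $C_1$ of an integer vector in the norm $\|\cdot\|_{s,R}$. Put $C_2=3C_1+dC_1^2$. Apply this to $y_s+kC_2a_0e_K$ for each integer $1\le k\le a/(2C_2a_0)$. For large $C_0$, we obtain at least $ca/a_0$ distinct integer points with
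$$\|\xi-\xi_s\|_\infty\le C_1R,\qquad dC_1^2a_0\le f_s(y)\le a.$$
They lie in $[0,n]^K$, and (11) shows that they belong to $Y_n$.

These points are nondominated. Suppose that $y'\in Y_n$ dominates one of them, $y$, and let $z=y-y'$. Both excesses lie in $[0,a]$, so $0\le(s,1)^\top z\le a$. By (11), both $\xi$-parts are within $\sqrt{2Ma}$ of $\xi_s$. Hence $|z|=O(\sqrt{na})$.

The affine function $s'\mapsto(s',1)^\top z$ is nonnegative on $D$, so Lemma 7(b) gives $\|z\|_{P_q}=O(a)$. For large $C_0$ the vector $z$ satisfies (10), a contradiction.

Finally, a given point arises only from vectors $s$ in a cube of side $2C_1R/M$. Double counting yields
$$|N(Y_n,P_q)|\ \ge\ c\,\frac a{a_0}\Big(\frac MR\Big)^d\operatorname{vol}S\ \ge\ c\,n^da\,2^{-q}.\qquad∎$$

*Proof of Theorem 4(b).* Since $|N|\ge1$, we may assume that $n$ is large and that $q\le q_K$. Put
$$a_j=\big(2^qn^{j(j-1)/2}\big)^{-2/(j(j+3))},$$
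so that $\Psi=n^{K-1}2^{-q}\max_ja_j$. Choose a maximizing $j$ and let $a=a_j/(\log n)^{C'}$.

A solution of (10) would satisfy
$$\|z\|_{P_q}^{2j}|z|^{j(j-1)}\le C\,a^{j(j+3)/2}n^{j(j-1)/2}\le C\,2^{-q}(\log n)^{-2C'}.$$
As $q=O(\log n)$, Theorem 10 excludes this with probability at least $1-p$ when $C'$ is large. If $a\ge C_0n^{-(K-1)/(K+1)}$, Lemma 11 gives the result.

Otherwise, the relation
$$a_j\ge a_{K-1}=n^{-(K-1)/(K+1)}\big(2^{q_K-q}\big)^{2/((K-1)(K+2))}$$
shows that $2^{q_K-q}\le(\log n)^{O(1)}$. Then $\Psi\le C_0\,2^{q_K-q}(\log n)^{C'}$ is polylogarithmic, and $|N|\ge1$ suffices. ∎

### 5.3 Special Cases

**Corollary 12.** *Let $2\le j\le K$. A weighted ordinal cone obtained from at most $q_j$ marginal comparisons leaves $O(n^{K-j})$ nondominated points with probability at least $1-p$, on every instance. Any strategy with this guarantee needs at least $q_j-O(\log\log n)$ comparisons.*

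*Proof.* The first claim is Theorem 9. For $q\le q_j$ we have $\Psi(n,q)\ge n^{K-j}2^{q_j-q}$, so the second follows from Theorem 4(b). ∎

The experiments in [10] treat all consecutive ratios alike. For bisection with a common precision, we obtain the order without logarithmic loss.

**Corollary 13.** *If all $K-1$ ratios are bisected to precision $\delta$, then with probability at least $1-p$,*
$$|N(Y_n,P_q)|=\Theta\big((1+n\delta^{1+1/K})^{K-1}\big).$$

*Proof.* The upper bound is Theorem 9. For the lower bound, note that $2^{-q}=\delta^d$. By (1), with probability at least $1-p$ the set $D$ of Lemma 11 has volume at least $c\delta^d$. Its diameter is $O(\delta)$, so its width in every direction is at least $c\delta$. Hence $\|z\|_{P_q}\ge c\delta|\xi|$ for $z=(\xi,\zeta)$.

With $R=\delta^{-1/K}$, it follows that $\|z\|_{P_q}\ge c\delta^{d/K}\|z\|_{s,R}$. By Lemma 6, except with a further probability $p$, every nonzero integer vector has $\|z\|_{P_q}\ge c\delta^{d/K}$.

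Apply Lemma 11 with $2p$ in place of $p$ and with $a$ a small multiple of $\delta^{d/K}$. Its conditions on $n$ and $a$ hold unless $n\delta^{1+1/K}=O(1)$, in which case the claim is trivial. ∎

For four categories, the numbers of questions are as follows, up to additive terms $O(\log\log n)$.

| Remaining points | Common precision | Optimal strategy | Ratios it queries |
|---|---|---|---|
| $O(n^2)$ | $\frac45\log n$ | $\frac23\log n$ | one |
| $O(n)$ | $\frac85\log n$ | $\frac32\log n$ | two |
| $O(1)$ | $\frac{12}5\log n$ | $\frac{12}5\log n$ | three |

## 6 Conclusion

For a fixed number of categories, integer outcomes and a random decision maker, we have determined how many nondominated points survive $q$ optimally chosen comparisons on the worst instance, up to polylogarithmic factors.

At every integer exponent, the weighted ordinal cones of [10] are optimal in this sense. Weights between all pairs of categories, and even arbitrary comparisons of bundles, cannot improve the leading term. Unless the goal is a list of bounded size, it is asymptotically better to learn a few exchange rates accurately than to learn all of them equally well.

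It remains open whether the logarithmic loss in Theorem 4(b) can be removed, and how the answer changes when $K$ grows with $n$.
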